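# Sharp Rates for Kernel-based Consensual Aggregation in Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel-based consensual aggregation combines $M$ regression estimators by averaging the responses of those points, among $\ell$, whose predictions resemble the predictions at the query point. For kernels with tail $O(\|z\|^{-M-2})$, Has (2020) bounded its risk by that of the best estimator plus $O(\ell^{-4/(M^2+2M+4)})$. Under the same assumptions we obtain the remainder $O(\ell^{-2/(M+2)}(\log \ell)^{M/(M+2)})$, and show that no global bandwidth, even a data-driven one, does better. A query-dependent bandwidth removes the logarithm, and the tail exponent $M+2$ is the smallest for which this is possible. More generally, we determine the worst-case remainder up to constants, at every bandwidth and sample size, for every regular kernel and for every symmetric unimodal kernel, integrable or not.

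*Keywords:* Consensual aggregation, kernel regression, oracle inequality, maximal function.

*Mathematics Subject Classification:* 62G08, 62G20.

## 1 Introduction

Given several regression estimators, one usually selects one of them or forms a convex combination; see Catoni (2004) and Lecué and Rigollet (2014). Consensual aggregation, which goes back to Mojirsheibani (1999) in classification, instead uses the estimators to decide which training points are close to the query point. Biau et al. (2016) developed the regression version, COBRA. Under a Lipschitz assumption, they showed that its risk exceeds that of the best of the $M$ estimators by $O(\ell^{-2/(M+2)})$, where $\ell$ is the size of the aggregation sample. We call this the classical rate.

Has (2020) replaced the 0–1 weights of COBRA by a general regular kernel. The main theorem of that paper allows tails of order $\|z\|^{-M-2}$ and gives the remainder $\ell^{-4/(M^2+2M+4)}$. Has (2023) recovered the classical rate under the much stronger condition $K(z)\le C\exp(-\|z\|^\alpha)$. These are the closest results to ours.

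The aggregate is a Nadaraya–Watson estimator whose design, the law of the prediction vector, is arbitrary and may have atoms. For arbitrary designs, consistency with kernels of unbounded support was studied by Greblicki et al. (1984) and Devroye and Krzyżak (1989). Upper bounds on rates for kernel estimates appear in Krzyżak and Pawlak (1987), Xu et al. (1994) and Györfi et al. (2002, Chapter 5). We know of no earlier matching bounds that describe how the worst-case risk depends on the kernel.

This paper provides such bounds. Their main consequences are as follows.

- Under the assumptions of Has (2020), the remainder is $O(\ell^{-2/(M+2)}(\log\ell)^{M/(M+2)})$. For $M=5$, the exponent improves from $4/39$ to $2/7$.
- No choice of a global bandwidth removes the logarithm, but an explicit local bandwidth does. For power tails heavier than $\|z\|^{-M-2}$, even local bandwidths miss the classical rate.
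- With a deterministic global bandwidth, a regular kernel attains the classical rate if and only if its envelope has a finite second moment.

Section 2 states the rates, and Section 3 gives lower bounds for estimated bandwidths. Section 4 works out examples, Section 5 concludes, and Section 6 contains the proofs.

## 2 The kernel-based combining regression

### 2.1 Notation

A sample $\mathcal D_n$ of independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$ is split into $\mathcal D_k$ and $\mathcal D_\ell=\{(X_i,Y_i)\}_{i=1}^\ell$. The basic estimators, or machines, $\mathbf r_k=(r_{k,1},\dots,r_{k,M})$ are built from $\mathcal D_k$.

Throughout, $Y$ and the machines are bounded by a constant $R$. We take $R=1$, since dividing responses, machines and bandwidths by $R$ only divides the risks by $R^2$. We write:

- $Q=[-1,1]^M$, $D=Q-Q=[-2,2]^M$, and $\|\cdot\|$ for the Euclidean norm;
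- $Z=\mathbf r_k(X)$, $Z_i=\mathbf r_k(X_i)$, and $\pi_m$ for the $m$th coordinate map;
- $\mu$ for the law of $Z$ given $\mathcal D_k$, and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$;
- $g^*(x)=\mathbb E[Y\mid X=x]$ and $\eta(z)=\mathbb E[Y\mid Z=z,\mathcal D_k]$.

A kernel is a Borel function $K:\mathbb R^M\to[0,1]$. With $K_h(z)=K(z/h)$ and $0/0=0$, the aggregate is
$$
g_n(z)=\sum_{i=1}^\ell W_i(z)Y_i,\qquad W_i(z)=\frac{K_h(Z_i-z)}{\sum_{j=1}^\ell K_h(Z_j-z)}.
$$
The kernel is *regular* if, for some $b,\rho>0$, we have $K(z)\ge b$ for $\|z\|<\rho$ and the envelope $\bar K(z)=\sup_{\|u-z\|<\rho}K(u)$ is integrable. No monotonicity or symmetry is required. Besides boundedness and regularity, Theorem 1 of Has (2020) has two assumptions.

**(L)** The function $\eta$ is $L$-Lipschitz.

**(T)** There are $R_K,C_K>0$ such that $\|z\|^2K(z)\le C_K/(1+\|z\|^M)$ for $\|z\|\ge R_K$.

In (L) we take $L\ge1$, and we regard $\eta$ as an $L$-Lipschitz map $Q\to[-1,1]$, by extension and clipping.

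### 2.2 Theoretical performance

For a bounded function $f$ on $Q$, possibly built from the data, let $\mathcal R(f)=\mathbb E[|f(Z)-g^*(X)|^2\mid\mathcal D_n]$. Machine $m$ has risk $\mathbb E\mathcal R(\pi_m)$. The smallest valid remainder in the oracle inequality is
$$
\Delta_\ell(K,h)=\sup\Big\{\mathbb E\mathcal R(g_n)-\min_{m\le M}\mathbb E\mathcal R(\pi_m)\Big\},
$$
where the supremum runs over all $d$ and all distributions and machines satisfying (L). We start from the decomposition used by Biau et al. (2016) and Has (2020).

**Proposition 1.** *For every such $f$, we have $\mathcal R(f)=\mathcal R(\eta)+\|f-\eta\|_\mu^2$.*

The remainder is therefore at most the variance-type term $\mathbb E\|g_n-\eta\|_\mu^2$. All our upper bounds are proved for this term, so they also compare $g_n$ with the best measurable combination of the machines.

Our lower bounds use *exact models*. In these, $d=M$, $X=Z\in Q$, the machines are the coordinates, and $\eta=\pi_m$ for some $m$. Then (L) holds, one machine has zero risk, and the remainder equals $\mathbb E\|g_n-\eta\|_\mu^2$.

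Let $I_j=j+[0,1)^M$ for $j\in\mathbb Z^M$. With $\sup\emptyset=0$, define the truncated second moment
$$
\Psi(h)=\sum_{j\in\mathbb Z^M}\ \sup_{z\in D\cap hI_j}\|z\|^2K_h(z).
$$

**Theorem 1.** *Let $K$ be any regular kernel.*

*(i) There are $c,C>0$, depending only on $K,M,L$, such that for all $\ell\ge1$ and $h>0$,*
$$
c\min\Big\{1,\Psi(h)+\frac1{\ell h^M}\Big\}\le\Delta_\ell(K,h)\le C\min\Big\{1,\Psi(h)+\frac1{\ell h^M}\Big\}.
$$

*(ii) Do not assume (L). Let $h\le1$, $\delta\in(0,1)$, and let $f:Q\to[-1,1]$ be $L$-Lipschitz, possibly depending on $\mathcal D_k$. With probability at least $1-\delta$ given $\mathcal D_k$,*
$$
\|g_n-\eta\|_\mu^2\le C(K,M)\Big(\|f-\eta\|_\mu^2+L^2\Psi(h)+\frac{h^{-M}+\log(1/\delta)}{\ell}\Big).
$$

Under (L), taking $f=\eta$ in (ii) gives the oracle inequality with high probability. Taking $f=\pi_m$ gives it with no smoothness assumption, at the cost of a constant factor in front of the best risk.

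**Corollary 1.** *A regular kernel satisfies $\inf_h\Delta_\ell(K,h)=O(\ell^{-2/(M+2)})$ if and only if $\int\|z\|^2\bar K(z)\,dz<\infty$.*

Assumption (T) allows this integral to diverge logarithmically. To handle that case we also consider a bandwidth depending on the query. Put $h_0=\ell^{-1/(M+2)}$ and
$$
\Theta(z)=\sup_{r\ge h_0}\frac{\#\{i:\|Z_i-z\|\le r\}}{r^M},\qquad \hat h(z)=\Theta(z)^{-1/(M+2)}. \tag{1}
$$
Here $\Theta$ is a truncated Hardy–Littlewood maximal function of the sample. It is computed by sorting the distances $\|Z_i-z\|$, and it involves neither the responses in $\mathcal D_\ell$ nor $K$ nor $L$.

**Theorem 2.** *Let $K$ be regular, assume (L) and (T), and let $\ell\ge2$. Then*
$$
\mathbb E|g_n(\mathbf r_k(X))-g^*(X)|^2\le\min_{m\le M}\mathbb E|r_{k,m}(X)-g^*(X)|^2+C(K,M,L)\,\varepsilon_\ell,
$$
*where*

*(i) $\varepsilon_\ell=\ell^{-2/(M+2)}(\log\ell)^{M/(M+2)}$ if $h=(\ell\log\ell)^{-1/(M+2)}$;*

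*(ii) $\varepsilon_\ell=\ell^{-2/(M+2)}$ if $g_n(z)$ is computed with the bandwidth $\hat h(z)$ of (1).*

Section 3 shows that both parts are sharp. We next drop regularity and make the constants independent of the kernel. Call $K$ *unimodal* if all the sets $\{K>t\}$ are convex and symmetric about the origin. Define
$$
\kappa(h)=\int_DK_h(z)\,dz,\qquad \beta(h)=\frac1{\kappa(h)}\int_D\|z\|^2K_h(z)\,dz .
$$

**Theorem 3.** *Let $K$ be any kernel with $K(0)=1$ and $\kappa(h)>0$. There are $c_M,c_M'>0$, depending only on $M$, such that for all $\ell\ge1$,*
$$
\Delta_\ell(K,h)\ge c_M\min\Big\{1,\beta(h)+\frac1{\ell\kappa(h)}\Big\}\ge c'_M\,\ell^{-2/(M+2)}.
$$
*If $K$ is unimodal, then also*
$$
\Delta_\ell(K,h)\le16\cdot12^M\min\Big\{1,L^2\beta(h)+\frac1{\ell\kappa(h)}\Big\}.
$$

**Remark 1.** In Theorem 3 the kernel may be anisotropic, non-integrable or dependent on $\ell$. Thus no deterministic choice of its shape beats the classical rate. Our lower bounds concern this aggregation method, and the models attaining them may depend on $\ell$. Other methods, such as that of Lecué and Rigollet (2014), approach the best single machine faster, but do not compete with all measurable combinations.

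## 3 Bandwidth parameter estimation

Has (2020, 2023) chooses $h$ by gradient descent on a cross-validation error. The lower bounds above leave room for such a rule to do better, because their models depend on $h$. The next theorem gives single models that defeat all bandwidths at once.

Call $K$ *standard* if $K(z)=\phi(\|z\|_*)$ for some norm $\|\cdot\|_*$, where $\phi$ is nonincreasing, $\phi(0)=\phi(0+)=1$, $\phi(\infty)=0$, and $t\mapsto\log\phi(e^t)\in[-\infty,0]$ is concave. All seven kernels in the experiments of Has (2020) are standard. So are the Student kernels
$$
K^{(s)}(z)=(1+\|z\|^2)^{-s/2},\qquad s>0.
$$

**Theorem 4.** *(i) Let $K$ be standard. There are $c>0$ and $\ell_0$, depending only on $M$, $L$ and the norm, with the following property. For each $\ell\ge\ell_0$ there is an exact model in which every data-dependent global bandwidth gives*
$$
\mathbb E\|g_n-\eta\|_\mu^2\ge c\inf_{h>0}\Delta_\ell(K,h).
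$$

*(ii) Let $K=K^{(s)}$ with $s>M$. For each $\ell\ge1$ there is an exact model in which every bandwidth depending on the data and on the query point gives*
$$
\mathbb E\|g_n-\eta\|_\mu^2\ge c(M,s)\,\ell^{-(s-M)/s}.
$$

The kernel $K^{(M+2)}$ is regular and satisfies (T). For this kernel, part (i) and the table below show that the logarithm in Theorem 2(i) is unavoidable, and part (ii) shows that Theorem 2(ii) is sharp.

If $M<s<M+2$, then $(s-M)/s<2/(M+2)$. Hence Theorem 2(ii) fails, for every bandwidth rule, once the tail exponent in (T) is lowered.

## 4 Examples

For $K^{(s)}$ and $h\le1/2$, integration in polar coordinates gives the orders of $\kappa$ and $\beta$ below. For $h>1/2$, $\beta(h)$ is bounded away from zero. The last column then follows from Theorem 3. Every entry is both an upper and a lower bound, up to constants.

| Tail exponent | $\kappa(h)$ | $\beta(h)$ | $\inf_h\Delta_\ell(K^{(s)},h)$ |
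|---|---|---|---|
| $s>M+2$ | $h^M$ | $h^2$ | $\ell^{-2/(M+2)}$ |
| $s=M+2$ | $h^M$ | $h^2\log(1/h)$ | $\ell^{-2/(M+2)}(\log\ell)^{M/(M+2)}$ |
| $M<s<M+2$ | $h^M$ | $h^{s-M}$ | $\ell^{-(s-M)/s}$ |
| $s=M$ | $h^M\log(1/h)$ | $1/\log(1/h)$ | $1/\log\ell$ |
| $0<s<M$ | $h^s$ | $1$ | $1$ |

In particular, the Cauchy kernel $1/(1+\|z\|^2)$ has remainder of order $\ell^{-1/2}$ with one machine and $1/\log\ell$ with two. With three or more machines, its worst-case remainder does not tend to zero.

Theorem 3 also applies to two other rules when $M\ge2$.

- The additive weights in Has (2020, equation (6)) have kernel $M^{-1}\sum_mK_1(\pi_m z)$, where we take $K_1$ regular with $K_1(0)=1$. Each summand is constant in some coordinate, so $\beta(h)\ge4/3$.
- The relaxed COBRA rule, which requires agreement of a fixed number of machines smaller than $M$, uses the indicator of a union of at most $2^M$ sets. Each set is invariant along some coordinate, so $\beta(h)\ge2^{-M}\cdot4/3$.

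For both rules, $\Delta_\ell$ stays bounded away from zero for all $h$.

## 5 Conclusion

The worst-case remainder of kernel-based consensual aggregation is governed by the truncated second moment of the kernel. Heavy tails are costly because a frequent prediction vector can dominate the weights at distant, rare ones. The tail condition of Has (2020) lies exactly at the boundary for power tails: a global bandwidth loses a logarithmic factor there, and a local one loses nothing. We have not optimized the dependence of the constants on $M$.

## 6 Proofs

We work conditionally on $\mathcal D_k$, and write $Z_0=Z$ for the test point. Unnumbered constants $c,C$ may change from line to line. Two lemmas supply the lower bounds. In both, $K$ is any kernel and $H=K_h$.

**Lemma 1.** *Let $v$ be a vertex of $Q$, $\lambda$ a finite measure on $Q$, $A\ge1$ and $\theta>0$. Suppose that, for all $y\in Q$,*
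$$
\int H(y-z)\lambda(dz)\le A,\qquad\int\|y-z\|^2H(y-z)\lambda(dz)\le A\theta,
$$
*and that the second integral is at least $\theta/A$ when $y=v$. Then $\Delta_\ell(K,h)\ge\theta/(192M^2A^4)$.*

*Proof.* Put $w(z)=H(v-z)$. Choose $m$ such that $u(z)=|\pi_m(z-v)|$ satisfies
$$
T:=\int u^2w\,d\lambda\ge\frac\theta{AM}.
$$
Since $u(z)\le u(y)+\|y-z\|$, we have $u(y)u(z)\le2u(y)^2+\|y-z\|^2$. Integrating first in $z$ gives
$$
\iint u(y)u(z)H(y-z)w(y)\,\lambda(dz)\lambda(dy)\le\int(2Au^2+A\theta)w\,d\lambda\le3A^2\theta. \tag{2}
$$

Let $\epsilon=1/(48MA^3)$ and $\mu=p\delta_v+\epsilon w\lambda$, where $p\ge1/2$ makes the total mass one. Take the exact model $Y=\pi_m(Z)$. The event $\mathcal E$ that at least $\ell/2$ sample points equal $v$ has probability at least $1/2$.

On $\mathcal E$, if $w(z)>0$, the denominator of the weights is at least $\ell w(z)/2$. As $u$ is an affine function of $\pi_m$ on $Q$ with slope $\pm1$, we have $|g_n(z)-\eta(z)|=|\hat u(z)-u(z)|$, where $\hat u=\sum_iW_i\,u(Z_i)$. Moreover,
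$$
w(z)\hat u(z)\le\frac2\ell\sum_iH(Z_i-z)u(Z_i).
$$
Using $(u-\hat u)^2\ge u^2-2u\hat u$, then $u(v)=0$ and (2), we obtain
$$
\mathbb E\|g_n-\eta\|_\mu^2\ge\epsilon\,\mathbb E\Big[\mathbf 1_{\mathcal E}\int(u^2-2u\hat u)w\,d\lambda\Big]\ge\frac{\epsilon T}2-12\epsilon^2A^2\theta\ge\frac{\epsilon\theta}{4AM}.\qquad\blacksquare
$$

**Lemma 2.** *If $\kappa=\kappa(h)>0$ and $K(0)>0$, then $\Delta_\ell(K,h)\ge\frac{K(0)^2}{27}\min\{1,1/(\ell\kappa)\}$.*

*Proof.* Let $p=\min(1,\kappa)$ and $N=\lfloor\min(\ell,1/p)\rfloor\ge\frac12\min(\ell,1/\kappa)$. Draw $U_1,\dots,U_N$ independently and uniformly from $Q$. Given these points, take the exact model in which $Z_i=U_{J_i}$ with independent uniform indices $J_i$, and $Y_i\in\{-1,1\}$ has conditional mean $\pi_1(Z_i)$. Expectations below include the $U_j$.

The denominator $S=\sum_{i\ge1}H(Z_i-Z_0)$ satisfies
$$
\mathbb E[S\mid Z_0,\ J_1=J_0]\le1+(\ell-1)(1/N+p)\le3\ell/N.
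$$
The risk is at least the expected conditional variance. By symmetry and Jensen's inequality,
$$
\mathbb E\|g_n-\eta\|_\mu^2\ge\ell\,\mathbb E\big[W_1(Z_0)^2(1-\pi_1(Z_1)^2)\big]\ge\frac\ell N\cdot\frac23\cdot\frac{K(0)^2N^2}{9\ell^2}=\frac{2K(0)^2N}{27\ell}.
$$
Some realization of the $U_j$ attains at least this value. $\blacksquare$

### Proof of Proposition 1

By the tower property, $\mathbb E[g^*(X)\mid Z,\mathcal D_n]=\eta(Z)$. So $g^*(X)-\eta(Z)$ is conditionally orthogonal to $f(Z)-\eta(Z)$. $\blacksquare$

### Proof of Theorem 1

Fix an integer $q>\sqrt M/\rho$. On a cube of side $1/q$, the supremum of $K$ is at most the infimum of $\bar K$. Hence
$$
\kappa_1:=\sum_j\sup_{I_j}K\le q^M\int\bar K<\infty .
$$

*Part (ii).* Partition $Q$ by a grid of side $h/q$ into $N\le Ch^{-M}$ cells $\Gamma$. For $y,z$ in the same cell, $K_h(y-z)\ge b$. For any $y\in Q$, the sets $y-\Gamma$ lie in $D$, and each cube $hI_j$ meets at most $(q+2)^M$ of them. Therefore
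$$
\sum_\Gamma\sup_{z\in\Gamma}K_h(y-z)\le C,\qquad\sum_\Gamma\sup_{z\in\Gamma}\|y-z\|^2K_h(y-z)\le C\Psi(h).
$$

Let $G$ be the union of the cells of positive mass that contain at least $\ell\mu(\Gamma)/2$ sample points. On such a cell, $W_i(z)\le2K_h(Z_i-z)/(b\ell\mu(\Gamma))$. Thus, for every sample and every $i$,
$$
\int_GW_i\,d\mu\le\frac{C_1}\ell,\qquad\int_GW_i(z)\|Z_i-z\|^2\mu(dz)\le\frac{C\Psi(h)}\ell,\qquad\int_G\sum_jW_j^2\,d\mu\le\frac{2N}{b\ell}. \tag{3}
$$

Put $a=\eta-f$ and $\xi_i=Y_i-\eta(Z_i)$. On $G$ the weights sum to one, so
$$
g_n-\eta=\sum_iW_i\xi_i+\sum_iW_i\,(f(Z_i)-f)+\sum_iW_i\,a(Z_i)-a.
$$
Let $\Sigma_{ij}=\int_GW_iW_j\,d\mu$. Jensen's inequality, (3), and $|g_n-\eta|\le2$ give
$$
\tfrac14\|g_n-\eta\|_\mu^2\le\mu(G^c)+\xi^\top\Sigma\xi+\frac{C_1}\ell\sum_ia(Z_i)^2+\|a\|_\mu^2+CL^2\Psi(h). \tag{4}
$$
Let $x=\log(3/\delta)$. We bound each of the three random terms outside an event of probability $e^{-x}$.

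- Up to a null set, $G^c$ is a union of cells containing at most half its expected number of points. Chernoff's bound and a union bound over all $2^N$ unions give $\mathbb P(\mu(G^c)>t)\le2^Ne^{-\ell t/8}$. So $\mu(G^c)\le8(N+x)/\ell$.

- By (3) and Jensen's inequality, the eigenvalues $\sigma_i$ of $\Sigma$ lie in $[0,C_1/\ell]$ and sum to at most $2N/(b\ell)$. Given the $Z_i$, Hoeffding's lemma gives $\mathbb Ee^{\alpha^\top\xi}\le e^{\|\alpha\|^2/2}$ for all $\alpha\in\mathbb R^\ell$. As in Hsu et al. (2012), introduce an independent standard Gaussian vector $\chi$. For $t=\ell/(4C_1)$, conditionally on the $Z_i$,
$$
\mathbb Ee^{t\xi^\top\Sigma\xi}=\mathbb Ee^{\sqrt{2t}\,\chi^\top\Sigma^{1/2}\xi}\le\prod_i(1-2t\sigma_i)^{-1/2}\le e^{2t\sum_i\sigma_i}.
$$
So $\xi^\top\Sigma\xi\le C(N+x)/\ell$.

- A variable $V\in[0,1]$ satisfies $\mathbb Ee^V\le e^{2\mathbb EV}$. Applying this to $a(Z_i)^2/4$ gives $\sum_ia(Z_i)^2\le8\ell\|a\|_\mu^2+4x$.

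Substitution in (4) proves (ii).

*Part (i), upper bound.* The loss is always at most $4$. For $h\le1$, take $f=\eta$ in (ii) and integrate the tail. For $h>1$ the bound $4$ suffices, because $K\ge b$ near the origin gives
$$
\Psi(h)\ge c\min(1,h)^2. \tag{5}
$$

*Part (i), lower bound.* Since $\kappa(h)\le\kappa_1h^M$ and $K(0)\ge b$, Lemma 2 gives $\Delta_\ell\ge c\min\{1,1/(\ell h^M)\}$.

For each nonzero term of $\Psi(h)$, choose $x_j\in D\cap hI_j$ attaining at least half the supremum. The $2^M$ sets $v-Q$, with $v$ a vertex of $Q$, cover $D$. So for some $v$, the set $J=\{j:v-x_j\in Q\}$ satisfies
$$
\sum_{j\in J}\|x_j\|^2K_h(x_j)\ge2^{-M-1}\Psi(h).
$$
Let $\lambda=\sum_{j\in J}\delta_{v-x_j}$. For $y\in Q$, the points $y-v+x_j$ with $j\in J$ lie in $D$, and each cube $hI_i$ contains at most $2^M$ of them. Lemma 1 therefore applies with $\theta=\Psi(h)$ and $A=2^{M+1}\max(1,\kappa_1)$. It gives $\Delta_\ell\ge c\Psi(h)$. $\blacksquare$

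### Proof of Corollary 1

As $h\downarrow0$, the ratio $\Psi(h)/h^2$ increases to $m_2=\sum_j\sup_{z\in I_j}\|z\|^2K(z)$. Subdivision into cubes of side $1/q$ gives $m_2\le q^M\int(\|z\|+\rho)^2\bar K$. Conversely, bounding $\bar K(z)$ by the sum of $\sup_{I_j}K$ over the cubes within distance $\rho$ of $z$ gives $\int\|z\|^2\bar K\le C(m_2+\kappa_1)$. So the integral condition is equivalent to $m_2<\infty$.

If $m_2<\infty$, apply Theorem 1 with $h=h_0$. If $m_2=\infty$, fix $B>0$ and choose $h_B$ such that $\Psi(h)\ge Bh^2$ for $h\le h_B$. For these $h$,
$$
\Psi(h)+\frac1{\ell h^M}\ge B^{M/(M+2)}\ell^{-2/(M+2)}.
$$
For $h>h_B$, (5) bounds $\Psi(h)$ away from zero. Since $B$ is arbitrary, $\ell^{2/(M+2)}\inf_h\Delta_\ell\to\infty$. $\blacksquare$

### Proof of Theorem 2

Assumption (T) and $K\le1$ give $\|z\|^2K(z)\le C(1+\|z\|)^{-M}$ for all $z$.

*Part (i).* For $h\le1$,
$$
\Psi(h)\le Ch^2\sum_{\|j\|_\infty\le2/h+1}(1+\|j\|)^{-M}\le Ch^2\log(2/h).
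$$
Now apply Theorem 1 with $h=(\ell\log\ell)^{-1/(M+2)}$.

*Part (ii), pointwise bound.* Fix $z\in Q$ and $Z_1,\dots,Z_\ell$. Write $h=\hat h(z)$ and $S=\sum_iK_h(Z_i-z)$, and suppose $S>0$. We separate near and far points in the manner of Hedberg (1972). For $r\ge h_0$, summing over dyadic annuli and using $h^{M+2}\Theta(z)=1$ gives
$$
\sum_{i:\|Z_i-z\|>r}\|Z_i-z\|K_h(Z_i-z)\le Ch^{M+2}\sum_{j\ge0}\frac{\Theta(z)(2^{j+1}r)^M}{(2^jr)^{M+1}}\le\frac Cr .
$$
Taking $r=h_0+S^{-1/2}$, we get
$$
\sum_iW_i(z)\|Z_i-z\|\le r+\frac C{rS}\le h_0+CS^{-1/2}.
$$
The conditional bias is at most $L$ times this quantity. The weights do not depend on the $Y_i$, so the conditional variance is at most $\sum_iW_i^2\le1/S$.

Finally, $S\ge bN(z)$, where $N(z)=\#\{i\ge1:\|Z_i-z\|<\rho\hat h(z)\}$. Using the trivial bound $4$ when $N(z)=0$, we have in all cases
$$
\mathbb E\big[|g_n(z)-\eta(z)|^2\mid Z_1,\dots,Z_\ell\big]\le CL^2\Big(h_0^2+\frac1{1+N(z)}\Big). \tag{6}
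$$

*Part (ii), averaging over the query.* For $0\le i\le\ell$, define
$$
\Theta_i=\sup_{r\ge h_0}\frac{\#\{0\le j\le\ell:\|Z_j-Z_i\|\le r\}}{r^M},\qquad a_i=\#\{0\le j\le\ell:\|Z_j-Z_i\|<\rho\,\Theta_i^{-1/(M+2)}\}.
$$
Since $\Theta_0\ge\Theta(Z_0)$, we have $1\le a_0\le1+N(Z_0)$. By exchangeability,
$$
\mathbb E\frac1{1+N(Z_0)}\le\frac1{\ell+1}\,\mathbb E\sum_{i=0}^\ell\frac1{a_i}. \tag{7}
$$

Each $\Theta_i$ is finite and exceeds $t_0=\ell/(2\sqrt M)^M$. For $t\ge t_0$ let $J_t=\{i:t<\Theta_i\le2t\}$. Every $Z_i$ with $i\in J_t$ is the centre of a ball of radius $r_i\ge h_0$ containing more than $tr_i^M$ points. Select disjoint balls greedily, in decreasing order of radius. Their triples cover $\{Z_i:i\in J_t\}$, and the selected radii satisfy $\sum r_i^M\le(\ell+1)/t$.

Put $\sigma=\rho(2t)^{-1/(M+2)}$. As $\sigma\le Ch_0\le Cr_i$, each tripled ball is covered by at most $C(r_i/\sigma)^M$ sets of diameter less than $\sigma$. If one of these sets contains $p$ points indexed by $J_t$, each of them has $a_i\ge p$, so together they contribute at most one to $\sum1/a_i$. Hence
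$$
\sum_{i\in J_t}\frac1{a_i}\le\frac{C\ell}{t\sigma^M}\le C\ell\,t^{-2/(M+2)}.
$$
Summing over $t=2^jt_0$, $j\ge0$, gives $\sum_i1/a_i\le C\ell h_0^2$. With (6) and (7), this yields $\mathbb E\|g_n-\eta\|_\mu^2\le CL^2h_0^2$. Proposition 1 completes the proof. $\blacksquare$

### Proof of Theorem 3

Write $\kappa=\kappa(h)$, $\beta=\beta(h)$ and $H=K_h\mathbf 1_D$. The truncation to $D$ does not change $g_n$.

*Lower bound.* Let $\lambda$ be Lebesgue measure on $Q$ divided by $\kappa$. Since the sets $v-Q$ cover $D$, Lemma 1 applies at some vertex with $A=2^M$ and $\theta=\beta$. Together with Lemma 2, this gives the first inequality. The centred ball of volume $\kappa/2$ carries at most half of $\int H$, so
$$
\beta\ge c(M)\,\kappa^{2/M}. \tag{8}
$$
Minimizing over $\kappa$ gives the second inequality.

*Upper bound, step 1: a density estimate.* Let $E_t=\{H>t\}$ for $0\le t<1$, and write $|E|$ for the volume of $E$. Since $\int_0^1|E_t|\,dt=\kappa$, there is $\tau\in(0,1)$ with
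$$
\int_0^\tau|E_t|\,dt=\int_\tau^1|E_t|\,dt=\kappa/2.
$$
For $0\le i,j\le\ell$, put $H_{ij}=H(Z_i-Z_j)$, $d_i=\sum_{j=0}^\ell H_{ij}\ge1$ and $\nu=\sum_{i=0}^\ell\delta_{Z_i}/d_i$. We claim that, for every $y$ and every bounded symmetric convex set $F\supset E_\tau$,
$$
\nu(y+F)\le2\cdot3^M|F|/\kappa. \tag{9}
$$

Let $\nu'$ be the restriction of $\nu$ to $y+F$, let $\omega$ be its mass, and let $I=\{i:Z_i\in y+F\}$. By symmetry of $H$ and $2/(d_id_j)\le d_i^{-2}+d_j^{-2}$,
$$
\iint H(z-z')\,\nu'(dz)\nu'(dz')=\sum_{i,j\in I}\frac{H_{ij}}{d_id_j}\le\sum_{i,j\in I}\frac{H_{ij}}{d_i^2}\le\omega .
$$
This energy inequality is closely related to the maximum diversity theorem of Leinster and Meckes (2016).

For $t\ge\tau$, the function $\varphi(x)=\nu'(x+E_t/2)$ vanishes outside $y+\frac32F$ and satisfies
$$
\int\varphi=\omega\,|E_t/2|,\qquad\int\varphi^2\le|E_t/2|\iint\mathbf 1_{E_t}(z-z')\,\nu'(dz)\nu'(dz').
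$$
By Cauchy–Schwarz, the last double integral is at least $\omega^2|E_t|/(3^M|F|)$. Integrating over $t\in[\tau,1)$ gives $\omega\ge\omega^2\kappa/(2\cdot3^M|F|)$, which is (9).

*Step 2: second moments.* Let $R_t=\sup_{z\in E_t}\|z\|$. For $x\in E_t$, the set $\frac34x+\frac14E_t$ lies in $E_t$, and its points have norm at least $\frac34\|x\|-\frac14R_t$. Letting $\|x\|\to R_t$ gives $\int_{E_t}\|z\|^2dz\ge4^{-M-1}R_t^2|E_t|$. As $R_t$ is nonincreasing, it follows that
$$
\frac{\kappa R_\tau^2}2\le\int_0^\tau R_t^2|E_t|\,dt\le4^{M+1}\kappa\beta .
$$
Also, $H=\int_0^1\mathbf 1_{E_t}dt$ implies $\|z\|^2H(z)\le R_\tau^2H(z)+\int_0^\tau R_t^2\mathbf 1_{E_t}(z)\,dt$. Hence, by (9),
$$
\sum_{i,j}\frac{H_{ij}\|Z_i-Z_j\|^2}{d_i}\le(\ell+1)R_\tau^2+\sum_j\int_0^\tau R_t^2\,\nu(Z_j+E_t)\,dt\le16\cdot12^M(\ell+1)\beta. \tag{10}
$$
Taking $y=0$ and $F=D$ in (9) also gives
$$
\sum_i1/d_i\le2\cdot12^M/\kappa. \tag{11}
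$$

*Step 3: the risk.* Condition on $Z_0,\dots,Z_\ell$. If $d_0=1$, then $g_n(Z_0)=0$ and the squared error is at most $1/d_0$. Otherwise the weights $W_j=H_{0j}/(d_0-1)$ satisfy
$$
\sum_{j\ge1}W_j^2\le\min\Big\{1,\frac1{d_0-1}\Big\}\le\frac2{d_0},\qquad W_j=\frac{H_{0j}+W_j}{d_0}.
$$
By Jensen's inequality, the conditional risk is at most
$$
\frac2{d_0}+\sum_{j\ge1}W_j\,|\eta(Z_j)-\eta(Z_0)|^2\le\frac6{d_0}+L^2\sum_j\frac{H_{0j}\|Z_j-Z_0\|^2}{d_0}.
$$
The right side covers the case $d_0=1$ too. Taking expectations and using exchangeability, (10), (11) and the trivial bound $4$ proves the theorem. $\blacksquare$

### Proof of Theorem 4

*Part (i), construction.* Let $\zeta(h)=\sup\{K_h(z):\|z\|_\infty\ge1/4\}$. On the largest centred open $\|\cdot\|_*$-ball contained in $(-1/4,1/4)^M$ we have $K_h\ge\zeta(h)$. So $\zeta(h)\le C_0\kappa(h)\beta(h)$, with $C_0$ depending only on $M$ and the norm.

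Put $\gamma=1/(40(3C_0+1))$. The function $\kappa(h)\beta(h)=\int_D\|z\|^2K_h$ is continuous and runs from $0$ to $\int_D\|z\|^2>1$. Choose $h_*$ with $\ell\kappa(h_*)\beta(h_*)=\gamma$, and write $H,\kappa,\theta,\zeta$ for $K_{h_*},\kappa(h_*),\beta(h_*),\zeta(h_*)$. Standard kernels are unimodal, so Theorem 3 gives $\Delta_\ell(K,h_*)\le C\theta$. It therefore suffices to prove a lower bound $c\theta$. By (8), $\theta\ge c\,\ell^{-2/(M+2)}$, and clearly $\theta\le4M$.

Let $\lambda$ be Lebesgue measure on $Q$ divided by $\kappa$, let $A=2^M$, and take $v,m,u,w,T$ as in Lemma 1 and its proof. Put $\epsilon=1/(2000MA^3)$ and $N=\lfloor\epsilon\theta\ell\rfloor$. For large $\ell$ we have $N\ge\epsilon\theta\ell/2$. Draw $U_1,\dots,U_N$ independently and uniformly from $[-1/2,1/2]^M$, and set
$$
\mu=p\delta_v+\epsilon w\lambda+\frac1\ell\sum_{j=1}^N\delta_{U_j},
$$
where $p\ge3/4$ makes the total mass one. At the $U_j$, let $Y\in\{-1,1\}$ have mean $\pi_m(Z)$. Elsewhere let $Y=\pi_m(Z)$. This is an exact model. Probabilities below include the $U_j$.

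*Bandwidths $h\ge h_*$.* If $w(z)>0$, then for all $y$,
$$
\frac{K_h(y-z)}{K_h(v-z)}\le1+\frac{H(y-z)}{w(z)}. \tag{12}
$$
Indeed, the left side is at most one when $\|y-z\|_*\ge\|v-z\|_*$. Otherwise it is nonincreasing in $h$, by concavity of $\log\phi(e^t)$, or by monotonicity of $\phi$ if $y=z$.

Let $\mathcal E$ be the event that at least $\ell/2$ sample points equal $v$. Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le e^{-\ell/8}$. Put $V_i=|Y_i-\pi_m(v)|$, which has conditional mean $u(Z_i)$. On $\mathcal E$, and where $w>0$, we have $|g_n-\eta|=|\sum_iW_iV_i-u|$, and $W_i(z)$ is at most $2/\ell$ times the ratio (12) at $y=Z_i$. Expanding the square as in Lemma 1 gives, simultaneously for all $h\ge h_*$,
$$
\|g_n-\eta\|_\mu^2\ge\epsilon(T-\Xi),\qquad\Xi=\frac4\ell\sum_iV_i\int u(z)\big(H(Z_i-z)+w(z)\big)\lambda(dz).
$$

The atom $v$ contributes nothing to $\mathbb E\Xi$. The component $\epsilon w\lambda$ contributes at most $4\epsilon(3A^2+1)\theta$, by (2) and $(\int uw\,d\lambda)^2\le\theta$. The atoms $U_j$ have total mass at most $\epsilon\theta$ and contribute at most $32\epsilon\theta$, since $u\le2$. Thus $\mathbb E\Xi\le48A^2\epsilon\theta$, and
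$$
\mathbb P(\Xi>T/2)\le96MA^3\epsilon<0.05 .
$$
For large $\ell$, the event $\mathcal B=\mathcal E\cap\{\Xi\le T/2\}$ has probability at least $0.9$. On $\mathcal B$, every $h\ge h_*$ has loss at least $\epsilon T/2\ge c\theta$.

*Bandwidths $h\le h_*$.* Call $U_j$ *isolated* if exactly one sample point equals $U_j$ and
$$
S_j:=\sum_{i:Z_i\ne U_j}H(Z_i-U_j)\le1/4.
$$
The first condition has probability $(1-1/\ell)^{\ell-1}\ge1/e$.

Since $\|v-U_j\|_\infty\ge1/2$, every $y$ is at sup-distance at least $1/4$ from $v$ or from $U_j$. So $H(y-U_j)w(y)\le\zeta\,(H(y-U_j)+w(y))$. Adding the contributions of the three components of $\mu$ gives
$$
\mathbb ES_j\le\ell\zeta+2\epsilon\ell\zeta+N\kappa\le(3C_0+1)\gamma=1/40 .
$$
By Markov's inequality, the fraction $\Phi$ of isolated atoms satisfies $\mathbb E\Phi\ge1/e-1/10\ge1/4$.

For $h\le h_*$ we have $K_h\le H$. At an isolated atom, the single observation there thus has weight at least $4/5$. Then $|g_n(U_j)|\ge3/5$, whereas $|\eta(U_j)|\le1/2$. So every $h\le h_*$ has loss at least $\Phi N/(100\ell)\ge c\theta\Phi$.

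Combining the two ranges, the loss is at least $c\theta\Phi\mathbf 1_{\mathcal B}$ simultaneously for all $h>0$. Since $\mathbb E[\Phi\mathbf 1_{\mathcal B}]\ge0.15$, we can fix a realization of the $U_j$ for which the conditional expectation is at least $0.15$. This proves (i).

*Part (ii).* Let $v=(-1,\dots,-1)$. Let $\mu$ put mass $1-p$ at $v$ and spread mass $p\le1/2$ uniformly over $[0,1]^M$, and take $Y=\pi_1(Z)$. The event $\mathcal E$, defined as above, has probability at least $1/2$. For distinct $y,z\in Q$ and every $h>0$,
$$
\frac{K_h(y-z)}{K_h(v-z)}=\Big(\frac{h^2+\|v-z\|^2}{h^2+\|y-z\|^2}\Big)^{s/2}\le\Big(\frac{2\sqrt M}{\|y-z\|}\Big)^s .
$$
On $\mathcal E$, whatever bandwidth is used at $z$, the points different from $v$ therefore have total weight at most
$$
\Lambda(z)=\sum_{i:Z_i\ne v}\min\Big\{1,\frac{2(2\sqrt M)^s}{\ell\|Z_i-z\|^s}\Big\}.
$$
Since $s>M$, integration over $\mathbb R^M$ gives $\mathbb E\Lambda(z)\le C_2\,p\,\ell^{1-M/s}$, with $C_2=C_2(M,s)\ge1$.

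For $z\in[0,1]^M$ we have $\eta(z)\ge0$, and on $\mathcal E$ we have $g_n(z)\le-1+2\Lambda(z)$. The squared error is then at least $1-4\Lambda(z)$. Hence
$$
\mathbb E\|g_n-\eta\|_\mu^2\ge p\Big(\frac12-4C_2\,p\,\ell^{1-M/s}\Big).
$$
For $p=\ell^{-(s-M)/s}/(16C_2)$, the right side equals $p/4$. $\blacksquare$

## References

Biau, G., Fischer, A., Guedj, B. and Malley, J. D. (2016). COBRA: A combined regression strategy. *J. Multivariate Anal.* 146.

Catoni, O. (2004). *Statistical Learning Theory and Stochastic Optimization.* Springer.

Devroye, L. and Krzyżak, A. (1989). An equivalence theorem for $L_1$ convergence of the kernel regression estimate. *J. Statist. Plann. Inference* 23.

Greblicki, W., Krzyżak, A. and Pawlak, M. (1984). Distribution-free pointwise consistency of kernel regression estimate. *Ann. Statist.* 12.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer.

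Has, S. (2020). A kernel-based consensual aggregation for regression. arXiv:2007.00296.

Has, S. (2023). Gradient COBRA: A kernel-based consensual aggregation for regression. arXiv:2310.01173.

Hedberg, L. I. (1972). On certain convolution inequalities. *Proc. Amer. Math. Soc.* 36.

Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17.

Krzyżak, A. and Pawlak, M. (1987). The pointwise rate of convergence of the kernel regression estimate. *J. Statist. Plann. Inference* 16.

Lecué, G. and Rigollet, P. (2014). Optimal learning with Q-aggregation. *Ann. Statist.* 42.

Leinster, T. and Meckes, M. W. (2016). Maximizing diversity in biology and beyond. *Entropy* 18.

Mojirsheibani, M. (1999). Combining classifiers via discretization. *J. Amer. Statist. Assoc.* 94.

Xu, L., Krzyżak, A. and Yuille, A. (1994). On radial basis function nets and kernel regression: Statistical consistency, convergence rates, and receptive field size. *Neural Networks* 7.
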